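Claude

*Autonomous unpublished manuscript*

Article

# Minimum Mutual Information with More Constraints than Observations: Bias, Significance and Over-Fitting on the Scale N log N

**Abstract:** The Minimum Mutual Information (MinMI) estimated from $N$ observations under $m$ cross constraints is expected to carry a bias $m/(2N)$, and its increments are tested against Chi-Squared laws. Both rules come from expansions at fixed $m$. We study how far they reach for the estimator that imposes the two empirical marginals. In the models treated here, the relevant scale is $m\sim\alpha N\log N$, well beyond the sample size. First, let the variables be independent and the constraints delocalized, as are the cross polynomials of a fixed order in high-dimensional Gaussian vectors. For $\alpha<2$, the estimate is $m/(2N)$ up to an additive error that vanishes as a power of $N$. For $\alpha>2$, only the observed pairing satisfies the constraints, and the estimate equals $\log N$. Second, for parallel binary symmetric channels with uniform input and one correlation constraint each, we locate the end of the Chi-Squared law. Under independence it holds for $0<\alpha<1/2$. For $1/2<\alpha<2$ the test rejects with probability tending to one, although the bias formula remains valid. In this model, the bias correction and the test of nested constraints extend to dependent data under explicit growth conditions.

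**Keywords:** mutual information; maximum entropy distributions; estimation bias; Wilks phenomenon; over-fitting; entropic optimal transport

**MSC Codes:** 62B10, 94A17, 62H15

## 1. Introduction

### 1.1. The State of the Art

The MinMI is the smallest Mutual Information (MI) among joint laws with given marginals and given expectations of $m$ cross functions [1,2]. Pires and Perdigão used it to split MI into Gaussian and non-Gaussian parts [3], and then studied its sampling errors [4]. From a second-order expansion they obtained the bias $m/(2N)$ and a Chi-Squared test for nested sets of constraints. These are analogues of results of Miller [5], Macke et al. [6] and Wilks [7]. They also observed over-fitting in short samples, and called for a compromise between $m$ and $N$. Since the MinMI approaches the MI only as constraints are added, one needs to know how many constraints a sample can bear.

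In related problems the answer is at most of order $N$. Miller's correction for histograms fails once the number of cells is comparable with $N$ [8]. For several classical likelihood ratio tests, the Chi-Squared law needs a dimension that is a fractional power of $N$ [9,10]. In logistic regression it fails when $m/N$ has a positive limit [11]. The estimator itself ceases to exist at $m=N/2$ or earlier [12,13].

With empirical marginals, the MinMI problem is dual to the estimation of a cost in entropic optimal transport [14]. Sei and Yano [15] treat the corresponding dependence model with a fixed number of parameters. The limit theory of [16,17] concerns a fixed bounded cost. Exact laws of spurious information are available for the parametric Gaussian estimator [18], and a ceiling $\log N$ is familiar from contrastive estimators [19].

Closest to our over-fitting threshold is recent work on linear associative memories [20,21]. It reports that about $2N\log N$ parameters are needed for a bilinear score of Gaussian vectors to rank every observed partner first. We therefore claim no novelty for the constant 2 in that special case. To our knowledge, the bias and the null law of the MinMI have not been determined for $m$ of order $N$ or larger.

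### 1.2. The Rationale of the Paper

We prove that there are three regimes when $X$ and $Y$ are independent and $m/(N\log N)\to\alpha$.

| Range | MinMI estimate (delocalized constraints) | Chi-Squared test (binary channels) |
|---|---|---|
| $0<\alpha<1/2$ | $m/(2N)+o_P(1)$ | has its nominal level in the limit |
| $1/2<\alpha<2$ | $m/(2N)+o_P(1)$ | rejection probability tends to 1 |
| $2<\alpha<\infty$ | exactly $\log N$, with probability tending to 1 | rejection probability tends to 0 |

The constants have a simple heuristic explanation. The estimator weights all $N^2$ recombined pairs $(X_i,Y_j)$. The fitted density ratio is nearly log-normal. Its second moment is $e^{m/N}$, and its typical value under the fitted law is $e^{m/(2N)}$. The first quantity perturbs the test statistic, and overtakes its standard deviation $\sqrt{2m}$ at $\alpha=1/2$. The second reaches the largest possible value, $N$, at $\alpha=2$.

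Section 2 defines the estimator and the constraints. Section 3 shows how to repair an approximate solution of the constraints. Section 4 proves the bias law and the over-fitting threshold (Theorem 1). Section 5 treats the significance tests, including dependent data (Theorems 2 and 3). Section 6 discusses the results, and Appendix 1 proves the lemmas.

## 2. The MinMI Estimator and Its Constraints

### 2.1. Imposing the Empirical Marginals

Let $(X_i,Y_i)$, $i\le N$, be iid with values in arbitrary measurable spaces and with marginals $P_X,P_Y$. Let $T$ be a vector of $m$ cross functions, fixed before sampling. Put
$$T_{ij}=T(X_i,Y_j),\qquad \theta_N=N^{-1}\sum_iT_{ii}.$$
A joint law with the empirical marginals is represented by $A/N$, where $A$ is a doubly stochastic matrix. Call $A$ *feasible* if $N^{-1}\sum A_{ij}T_{ij}=\theta_N$. The estimator is
$$I_N=\min_{A\text{ feasible}}\mathcal I(A),\qquad \mathcal I(A)=N^{-1}\sum_{i,j}A_{ij}\log(NA_{ij}).\tag{1}$$
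Unlike the estimator of [4], it needs no preset marginal densities, which coordinatewise morphisms do not supply for vector variables.

The identity matrix is feasible, so $0\le I_N\le\log N$. If some feasible matrix has positive entries, so does the minimizer. It then has the maximum entropy form $N^{-1}\exp(\lambda\cdot T_{ij}+a_i+b_j)$, with finite Lagrange multipliers.

### 2.2. Delocalized Constraints

Problem (1) is unchanged if we add functions of $x$ alone or $y$ alone to $T$, or change the basis of its span. For square-integrable, non-redundant constraints we may therefore assume that, under $P_X\otimes P_Y$,
$$E[T\mid X]=E[T\mid Y]=0,\qquad E[TT^{\mathsf T}]=\mathrm{Id}.\tag{2}$$

The laws and the constraints may depend on $N$. Throughout, $m=O(N\log N)$ and $s^2=m/N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm.

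Let $X,X'\sim P_X$ and $Y,Y'\sim P_Y$ be independent. We call constraints satisfying (2) *delocalized* if there are $\delta\in(0,1/5]$ and constants $C_q$, independent of $N$, such that for all $q\ge2$:

- **(D1)** $\|u\cdot T(X,Y)\|_q\le C_q|u|$ for every $u\in\mathbb R^m$.
- **(D2)** Each of $|T(X,Y)|^2-m$, $\;T(X,Y)\cdot T(X,Y')$ and $T(X,Y)\cdot T(X',Y)$ has $L^q$ norm at most $C_qN^{1-2\delta}$.

### 2.3. Gaussian and Non-Gaussian Constraints

Let $X,Y$ be standard Gaussian vectors whose dimensions $d_X,d_Y$ are at least a fixed positive power of $N$. Take all cross monomials of total order at most a fixed $j\ge2$. The case $j=2$ gives the $d_Xd_Y$ linear correlations. Higher orders give the vector form of the non-Gaussian constraints of [3,4].

These constraints are delocalized. Products of Hermite polynomials form a basis satisfying (2). Gaussian hypercontractivity [22] gives (D1), and reduces (D2) to $q=2$. Moreover,
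$$T(x,y)\cdot T(x',y')=\sum_{k,l\ge1,\ k+l\le j}H_k(x,x')H_l(y,y'),$$
where $H_k$ is the reproducing kernel of the $n_k$ orthonormal Hermite polynomials of degree $k$ in the relevant dimension $d$.

Two such polynomials share a variable for only a fraction $O(1/d)$ of the choices. Hence $\|H_k(X,X)-n_k\|_2=O(n_k/\sqrt d)$. Also $\|H_k(X,X')\|_2=\sqrt{n_k}\le n_k/\sqrt d$. The three quantities in (D2) thus have norms $O(m/\sqrt{\min(d_X,d_Y)})$, as required.

A second example is $T(x,y)=(x^ky^k)_{k\le m}$, where the coordinates are independent and standardized, with uniformly bounded moments of each order. Rosenthal's inequality gives both conditions.

### 2.4. Conventions

A probability is *negligible* if it is $O(N^{-R})$ for every $R$. An event holds *with high probability* (whp) if its complement has probability $O(N^{-\kappa})$ for some $\kappa>0$. The positive constants $\kappa$ and $C$ may change from line to line.

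A *cell* is a pair $e=(i,j)$, and a *line* is a row or a column. The *mass* of an array $B$ is $\sum|B_e|$. The array is *substochastic* if all line sums of $|B|$ are at most one.

Finally, put $\psi(w)=w$ for $0<w\le1$ and $\psi(w)=1+\log w$ for $w>1$. Minimization over $a$ gives
$$a\log(a/w)-a+\psi(w)\ge0\qquad(0\le a\le1).\tag{3}$$

## 3. Errors of the Cross Expectations and Their Correction

### 3.1. Near Orthogonality of the Recombined Pairs

If $X$ and $Y$ are independent, all cells are called *admissible*. Otherwise only the off-diagonal cells are. In both cases an admissible cell carries a pair with law $P_X\otimes P_Y$. Arrays in this section are supported on admissible cells.

Put $K_{ef}=T_e\cdot T_f$. We use the event that, for all admissible cells,
$$|K_{ee}-m|\le N^{1-\delta},\qquad |K_{ef}|\le N^{1-\delta}\quad(e\ne f).\tag{4}$$
For independent variables and delocalized constraints, (4) fails with negligible probability. Indeed, (D2) covers cells on a common line. Other cells are independent, and (D1) gives $\|K_{ef}\|_q\le C_q^2\sqrt m$ for them.

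Call $(i,j)$ and $(k,l)$ *disjoint* if $\{i,j\}\cap\{k,l\}=\emptyset$. Let $K^\circ_{ef}$ equal $K_{ef}$ for disjoint cells and zero otherwise.

**Lemma 1:** *Assume (D1), and that (4) fails with negligible probability. For each $\eta>0$, the following hold simultaneously outside an event of negligible probability.*

*(a) For all substochastic $B,B'$ of mass at most $\mu$,*
$$\Big|\sum_{e,f} B_eB'_fK^\circ_{ef}\Big|\le N^{1/2+\eta}\mu^{3/2}.$$

*(b) For all substochastic $B$ of mass at most $\mu$,*
$$\Big|\,\big|\textstyle\sum B_eT_e\big|^2-m\sum B_e^2\,\Big|\le5\mu N^{1-\delta}+N^{1/2+\eta}\mu^{3/2}.$$

*(c) For every array $B$, we have $|\sum B_eT_e|\le N^{1/2+\eta}|x|$, where $x\in\mathbb R^{2N}$ lists the line sums of $|B|$.*

This is a restricted isometry property [23] for partial couplings. Its proof adapts the sparsification idea used for independent vectors in [24,25].

### 3.2. Restoring the Marginals and the Expectations

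Call a nonnegative array $B$ *regular*, with fixed constants $\varepsilon,c_0>0$, if its entries are at most $N^{-\varepsilon}$, its line sums lie in $[1/2,2]$, and for all $a,b,u$,
$$\sum B_{ij}(a_i+b_j)^2\ge c_0\sum_j(b_j-\bar b)^2,\qquad \sum B_{ij}(a_i+b_j+u\cdot T_{ij})^2\ge c_0N|u|^2.\tag{5}$$
Here $\bar b$ is the mean of $b$. Products of arrays below are entrywise.

**Lemma 2:** *Make the assumptions of Lemma 1 and fix $\eta>0$. Outside an event of negligible probability, every regular $B$ has the following properties.*

*(a) Let $x\in\mathbb R^{2N}$ list row sums and column sums with equal totals. There is an array $z_{ij}=a_i+b_j$ such that $Bz$ has line sums $x$, with*
$$\textstyle\sum Bz^2\le C|x|^2,\qquad \max|z|\le C\log N\,\max|x|.$$

*(b) For every $v\in\mathbb R^m$ there is an array $z$ such that $Bz$ has zero line sums, $N^{-1}\sum B_ez_eT_e=v$, and $\max|z|\le N^\eta|v|$.*

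**Lemma 3:** *For independent variables and delocalized constraints, the constant array $1/N$ is regular whp.*

## 4. MinMI Bias and Over-Fitting

### 4.1. A Theorem about the Range of the Bias Formula

**Theorem 1:** *Let $X$ and $Y$ be independent, let the constraints be delocalized, and let $m/(N\log N)\to\alpha\in[0,\infty)$.*

*(a) If $\alpha<2$, there is $\kappa>0$ such that, whp, the Lagrange multipliers are finite and*
$$\Big|I_N-\frac m{2N}\Big|\le N^{-\kappa}.$$

*(b) If $\alpha>2$, then whp the identity is the only feasible matrix, and $I_N=\log N$.*

For $0<\alpha<2$ the bias diverges, yet subtracting $m/(2N)$ removes it up to a vanishing error. The rest of this section proves the theorem.

### 4.2. An Approximate MinMI LawLet $\alpha<2$. We build the fitted density ratio as a product martingale with one factor per observation, in the spirit of stochastic localization [26].

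Fix $\varepsilon,t\in(0,1)$ such that $(1+t)s^2/2\le(1-2\varepsilon)\log N$ for large $N$. Put $\Lambda=N^{1-\varepsilon}$ and $\gamma=\min(\varepsilon,\delta)/4$. The estimates below are uniform in a parameter $\omega\in[1,1+1/\log N]$.

Split the indices into groups with sizes between $n=\lceil N^{1-\gamma}\rceil$ and $2n$. Consider a block $I\times J$ formed by two groups, possibly equal. Let $N'$ be the number of indices outside $I\cup J$. For these indices $l$ and for $e\in I\times J$, put
$$\xi_{e,l}=\frac\omega N\,T_e\cdot T_{ll},\qquad \lambda=\frac\omega N\sum_{l\notin I\cup J}T_{ll}.$$
Let $c_{e,h}$ be the product of the first $h$ factors $1+\xi_{e,l}$, and let $c_e=c_{e,N'}$. Let $\tau_e$ be the first $h$ with $|c_{e,h}|>\Lambda$, or $\infty$ if there is none. Let $\tilde c_e$ be the product stopped at $\tau_e\wedge N'$.

Write $E'$ for expectation over the outside observations. We work on the event that (4) holds within the block. The $\xi_{e,l}$ are centered and independent in $l$. By (2),
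$$E'\xi_{e,l}\xi_{f,l}=\omega^2K_{ef}/N^2,$$
and by (D1) their $L^q$ norms are $O(\sqrt{\log N/N})$. Taylor's formula gives, uniformly for $t\le q\le2$,
$$\log E'|c_e|^q\le\tfrac12q(q-1)\sigma_e^2+N^{-1/3},\qquad \sigma_e^2=\frac{\omega^2N'K_{ee}}{N^2}=\omega^2s^2+O(N^{-\kappa}).\tag{6}$$
For $q\ge1$ the bound also holds for partial and stopped products, by the submartingale property. Consequently,
$$E'[|\tilde c_e|;\tau_e<\infty]\le\Lambda^{-t}E'|\tilde c_e|^{1+t}\le CN^{-t\varepsilon},\qquad E'|c_e-\tilde c_e|\le CN^{-t\varepsilon}.\tag{7}$$

Orthogonality of martingale increments gives two exact identities:
$$E'\tilde c_e\tilde c_f-1=\frac{\omega^2K_{ef}}{N^2}\sum_{h\le N'}E'[c_{e,h-1}c_{f,h-1};\ \tau_e\wedge\tau_f\ge h],\tag{8}$$
$$E'[\tilde c_e\,\lambda\cdot T_e]=\frac{\omega^2K_{ee}}{N^2}\sum_{h\le N'}E'[c_{e,h-1};\ \tau_e\ge h].\tag{9}$$

Each expectation in the sum (9) is $1+O(N^{-t\varepsilon})$, by (7). Each expectation in the sum (8) is at most $2\Lambda$ if $e=f$. If $e\neq f$, its absolute value is at most $1+CN^{-\delta}$. To see this, note that a factor is negative with negligible probability, so that
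$$E'|(1+\xi_{e,l})(1+\xi_{f,l})|\le1+CN^{-1-\delta}.$$
In particular, the mean of $\tilde c$ along a line of the block has mean square distance $O(\Lambda\log N/n+N^{-\delta})$ from one.

Next let $V$ be the mean of $\tilde c_eT_e$ over the block, and put $\sigma^2=E|\lambda|^2=\omega^2N'm/N^2$. Expand $E|V|^2$ over pairs of cells, using (8).

- Equal cells contribute $O(m\Lambda\log N/n^2)$.
- Distinct cells on a common line contribute $O(N^{1-\delta}/n)$.
- The other pairs are independent, with $EK_{ef}=0$ and $EK_{ef}^2=m$. They contribute at most $(1+CN^{-\delta})\sigma^2$, up to a negligible term from the restriction to (4).

By (9), $E[V\cdot\lambda]=\sigma^2+O(N^{-\kappa})$. Hence $E|V-\lambda|^2=O(N^{-\kappa})$. Also $E|\lambda-\omega\theta_N|^2=O(nm/N^2)=O(N^{-\kappa})$.

Put $B_e=\tilde c_e/N$ in every block, and let $R_\ell$ denote the line sums of $B$. Averaging over blocks and applying Markov's inequality, we obtain whp
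$$\sum_\ell(R_\ell-1)^2\le N^{1-\kappa},\qquad \Big|N^{-1}\sum B_eT_e-\omega\theta_N\Big|\le N^{-\kappa},\qquad\sum|c_e-\tilde c_e|\le N^{2-\kappa}.\tag{10}$$
Moreover, all $|\xi_{e,l}|\le N^{-1/3}$ whp, and then $0<B_e\le2N^{-\varepsilon}$.

### 4.3. Proof of the Bias Formula

**Lower bound.** Take $\omega=1$ and put $w_e=N^{-1}\exp(\theta_N\cdot T_e-s^2/2)$. For every feasible $A$, Equation (3) gives
$$N\mathcal I(A)=N\big(|\theta_N|^2-s^2/2\big)+\sum A_e\log\frac{A_e}{w_e}\ \ge\ N\big(|\theta_N|^2-s^2/2\big)+N-\sum\psi(w_e).\tag{11}$$
By (4) and Chebyshev's inequality, $|\theta_N|^2=s^2+O(N^{-\kappa})$ whp.

Rosenthal's inequality and (4) give whp, simultaneously for all cells,
$$\sum_l\xi_{e,l}^2=s^2+O(N^{-\kappa}),\qquad(\theta_N-\lambda)\cdot T_{ij}=s^2\,1_{\{i=j\}}+O(N^{-\kappa}).$$
Expanding $\log c_e$, we get $w_e=(1+O(N^{-\kappa}))c_e/N$ off the diagonal. On the diagonal there is an extra factor $e^{s^2}$.

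By (10), the off-diagonal cells contribute at most $N+N^{1-\kappa}$ to $\sum\psi(w_e)$. For the diagonal, use $\psi(w)\le w^t/t$. By (6),
$$E'\big(e^{s^2}|c_{ii}|/N\big)^t\le C\exp\big\{t[(1+t)s^2/2-\log N]\big\}\le CN^{-2t\varepsilon}.$$
So the diagonal contributes at most $N^{1-\kappa}$ whp. Thus $I_N\ge s^2/2-N^{-\kappa}$ whp.

**Upper bound.** The rounding lemma of [27] states that a nonnegative array $B$ lies within $\ell^1$ distance $2\sum|R_\ell-1|$ of a doubly stochastic matrix $A'$. The line sums $x_\ell$ of $|A'-B|$ are at most $2+|R_\ell-1|$, so (10) gives $|x|^2\le N^{1-\kappa}$. By Lemma 1(c), whp
$$N^{-1}\sum A'_eT_e=\omega\theta_N+v',\qquad|v'|\le N^{-\kappa_1},$$
with $\kappa_1>0$ independent of $\omega$.

For $x,y\in[0,1]$ we have $|x\log x-y\log y|\le C\log N\,(|x-y|+N^{-3})$. Therefore $\mathcal I(A')\le\mathcal I(B)+N^{-\kappa}$.

Now choose $\zeta=N^{-\kappa_1/4}$ and $\omega=1/(1-\zeta)$. The mean $\bar T$ of all $T_{ij}$ satisfies $E|\bar T|^2=m/N^2$. By Lemmas 2(b) and 3, whp there is a doubly stochastic $A''$, with entries in $[1/(2N),2/N]$, such that
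$$N^{-1}\sum A''_eT_e=\bar T+v,\qquad v=-\bar T-(1-\zeta)v'/\zeta.$$
The matrix $(1-\zeta)A'+\zeta A''$ is then feasible and positive. This gives finite multipliers. By convexity, it also gives $I_N\le\mathcal I(B)+N^{-\kappa}$.

It remains to bound $\mathcal I(B)$. The function
$$\varphi(x)=N^\gamma\big(|x|^{1+N^{-\gamma}}-x\big)$$
is at least $-1$, and it dominates $x\log x$ for $x>0$. Thus $\mathcal I(B)\le\Upsilon:=N^{-2}\sum\varphi(\tilde c_e)$.

By (6), the expectation of $\Upsilon$ on the event (4) is at most $s^2/2+N^{-\kappa}$. By the lower bound on $I_N$, we have $\Upsilon\ge s^2/2-N^{-\kappa}$ whp. Since $\Upsilon\ge-1$ always, Markov's inequality gives $\Upsilon\le s^2/2+N^{-\kappa}$ whp, with a smaller $\kappa$. This proves (a).

### 4.4. Proof of Complete Over-Fitting

Let $\alpha>2$, and fix $\varepsilon\in(0,1/2)$ with $\alpha(1-2\varepsilon)^2>2$. Put $f_{ij}=\theta_N\cdot T_{ij}$. On the event (4),
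$$f_{ij}=s^2\,1_{\{i=j\}}+\sum_{l\notin\{i,j\}}T_{ij}\cdot T_{ll}/N+O(N^{-\delta}).$$
Truncate the summands at $N^{-1/3}$, which has a negligible effect. For $y$ of order $s^2$, Bernstein's inequality bounds the probability that the sum exceeds $y$ in absolute value by $2\exp\{-(1-o(1))y^2/(2s^2)\}$, plus a negligible term.

Call $i$ *good* if $f_{ii}\ge(1-\varepsilon)s^2$ and $\max_{j\ne i}f_{ij}\le(1-2\varepsilon)s^2$. Whp all $|f_{ij}|\le Cs^2$, and at most $b_0=N^{1-\kappa_2}$ indices are not good, for some $\kappa_2>0$.

Suppose that $A\ne\mathrm{Id}$ is feasible. Put
$$\Delta=(\mathrm{Id}-A)/\mathrm{tr}(\mathrm{Id}-A),\qquad d_i=\Delta_{ii}.$$
Then $\sum d_i=1$, and row $i$ and column $i$ of $|\Delta|$ both sum to $2d_i$. Also $\sum\Delta_eT_e=0$.

Take the inner product of this last equation with $\theta_N$. A good row contributes at least $\varepsilon s^2d_i$, and any row at least $-2Cs^2d_i$. Hence the indices that are not good carry $d$-mass at least a constant $c_1>0$.

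Choose a set $S$, of size $b\le b_0$, that maximizes $d(S)/\sqrt{|S|}$ among sets of size at most $b_0$. The maximum $x$ is at least $c_1/\sqrt{b_0}$. Take the inner product of $\sum\Delta_eT_e=0$ with $\sum_{l\in S}T_{ll}$. By (4),
$$(m-3N^{1-\delta})\,x\sqrt b\le\sum_e|\Delta_e||F_e|,\qquad F_e=\sum_{l\in S}K^\circ_{e,(l,l)}.\tag{12}$$

Suppose that $\{e:|F_e|>y\}$ contains $b'\le b$ cells in distinct rows and distinct columns. Split $S$ into at most $2b/b'$ parts of size at most $b'$, and apply Lemma 1(a) to each. This gives
$$\sqrt{b'}\le2bN^{1/2+\eta}/y.$$
For $y>y_0=2N^\eta\sqrt{bN}$ it forces $b'<b$. By König's theorem, the set is covered by as many lines as the largest such $b'$. By the choice of $S$, these lines carry $|\Delta|$-mass at most $4x\sqrt{b'}$.

Integrating over $y\le N^2$, the right side of (12) is at most
$$2y_0+CxbN^{1/2+\eta}\log N\le Cx\sqrt b\,\sqrt{b_0N}\,N^\eta\log N.$$
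For $\eta<\kappa_2/2$ this contradicts (12). This proves (b). ∎

## 5. Significance Tests from Under-Sampled Data

### 5.1. Binary Channels and the Range of the Chi-Squared Law

Let $X$ be uniform on $\{-1,1\}^m$, and let $Y=X\circ S$, where $\circ$ is the coordinatewise product. The noise $S$ is independent of $X$, and has independent $\pm1$ coordinates with means $\rho_k$. The constraints $T(x,y)=x\circ y$ are the $m$ channel correlations. Write $r=\theta_N$, and put
$$h(x)=\tfrac12[(1+x)\log(1+x)+(1-x)\log(1-x)].$$
The true MI is $\sum h(\rho_k)$. If the uniform marginals were known and imposed, as in [4], the estimate would be $\sum h(r_k)$. The effect of using the empirical marginals is measured by
$$\Xi_N=N\Big(I_N-\sum_kh(r_k)\Big).$$

**Theorem 2:** *In the binary model, suppose that for fixed $\rho_*<1$ and $\varepsilon_0>0$,*
$$\max_k|\rho_k|\le\rho_*,\qquad\chi_N:=e^{m/N}\prod_k(1+\rho_k^2)\le N^{1-\varepsilon_0}.$$
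*Then, for each $\eta>0$, we have $|\Xi_N|\le N^\eta\chi_N$ whp.*

**Theorem 3:** *In the binary model, suppose that all $\rho_k=0$ and $m/(N\log N)\to\alpha\in(0,2)$. Put*
$$e_\alpha=\alpha\quad(\alpha\le2/3),\qquad e_\alpha=1-\frac{(2-\alpha)^2}{8\alpha}\quad(\alpha>2/3).$$
*Then $P(\Xi_N\ge N^{e_\alpha-\eta})\to1$ for each $\eta>0$.*

**Corollary 1:** *The following hold in the binary model.*

*(a) Under the assumptions of Theorem 2, $I_N-m/(2N)-I(X;Y)\to0$ in probability.*

*(b) Under the same assumptions, let $\delta I_N$ be the increase of the estimate when the last $d$ constraints are added to the others. Suppose that $\rho_k=0$ for these $d$ channels, and that $\chi_N\le N^{-\varepsilon}\sqrt d$ for a fixed $\varepsilon>0$. Then the Kolmogorov distance between the law of $2N\delta I_N$ and $\chi^2_d$ tends to zero.*

*(c) Let all $\rho_k=0$ and $m/(N\log N)\to\alpha$. Then $(2NI_N-m)/\sqrt{2m}$ converges in law to $\mathcal N(0,1)$ if $0<\alpha<1/2$. It tends in probability to $+\infty$ if $1/2<\alpha<2$, and to $-\infty$ if $\alpha>2$.*

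*Proof.* We have $h''(\rho)=1/(1-\rho^2)$, $\mathrm{var}(r_k)=(1-\rho_k^2)/N$ and $\sum\rho_k^2\le2\log N$. Taylor's formula therefore gives
$$\sum h(r_k)=\sum h(\rho_k)+m/(2N)+o_P(1).$$
Theorem 2 now gives (a).

Over $d$ channels with $\rho_k=0$, we have $2N\sum h(r_k)=\sum Nr_k^2+O_P(d/N)$. The variables $Nr_k^2$ are iid with mean one, variance $2-2/N$ and bounded fourth moments. Part (b) follows from the Central Limit Theorem and Theorem 2, applied to both sets of constraints.

For (c), use (b) when $\alpha<1/2$. When $1/2<\alpha<2$, use Theorem 3 and $e_\alpha>1/2$. When $\alpha>2$, use $I_N\le\log N$. ∎

### 5.2. Statistics of the Recombined Pairs

Let $U$ be uniform on $\{-1,1\}^m$, and put
$$c(x)=\prod_k(1+r_kx_k),\qquad \chi=Ec(U)^2=\prod_k(1+r_k^2),\qquad w_e=c(T_e)/N.$$
Expectations over $U$ are taken at fixed $r$. Under the law $P_r$ with density $c$, the coordinates are independent with means $r_k$. Since $\log c$ is affine on the cube, every feasible $A$ satisfies
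$$N\mathcal I(A)-N\sum h(r_k)=\sum A_e\log(A_e/w_e).\tag{13}$$

Given $r$, each $T_{ii}=S_i$ has law $P_r$. Given all the $S_i$, the off-diagonal vectors $T_{ij}=X_i\circ X_j\circ S_j$ are uniform. Those on one line are independent, and any two are independent unless their cells are transposes. Hence, for every vector function $f$, the conditional total variance satisfies
$$\mathrm{var}\sum_{i\ne j}f(T_{ij})\le2N^2E|f(U)|^2.\tag{14}$$

Hoeffding's inequality gives (4) with $\delta=1/5$. For transposed cells, $K_{ef}=S_i\cdot S_j$, whose mean is $\sum\rho_k^2=O(\log N)$. Condition (D1) holds too, so Lemmas 1 and 2 apply.

For a small $\varepsilon>0$, put $\Lambda=N^{1-\varepsilon}$ and
$$\tilde c=c\,1_{\{c\le\Lambda\}},\qquad p=E(c-\tilde c)(U),\qquad g(x)=\tilde c(x)(x-r),\qquad\tilde T_e=T_e-r.$$
Define $B_{ij}=\tilde c(T_{ij})/N$ for $i\ne j$, and $B_{ii}=0$.

Hölder's inequality under $P_r$ gives $|Eg(U)|\le Cp^{3/4}$. So (14) yields
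$$E\Big[\big|\textstyle\sum B_e\tilde T_e\big|^2\,\Big|\,S_1,\dots,S_N\Big]\le8m\,E\tilde c(U)^2+CN^2p^{3/2}.\tag{15}$$

**Lemma 4:** *Condition on $S_1,\dots,S_N$, and suppose that $|r|^2=O(\log N)$.*

*(a) The matrix $H=N^{-1}\sum B_e\tilde T_e\tilde T_e^{\mathsf T}$ satisfies $E\|H\|\le C$.*

*(b) If also $\max|r_k|\le r_*<1$ and $\chi\le N^{1-2\varepsilon}$, then whp $B$ is regular and its line sums are $1+O(N^{-\kappa})$.*

### 5.3. Proof of Theorem 2

We have $E\chi\le\chi_N$. Thus whp $\chi\le N^\varepsilon\chi_N$, and also $\max|r_k|\le(1+\rho_*)/2$. For small $\varepsilon$, Lemma 4 applies.

By (13), $\Xi_N\ge N-\sum w_e$. Given $r$, the diagonal part of this sum has mean $\chi$. The rest has mean $N-1$ and variance at most $2\chi$. Hence $\Xi_N\ge-N^\varepsilon\chi$ whp.

For the upper bound, note that $p\le\chi/\Lambda$. Let $R_\ell$ be the line sums of $B$. Independence along lines, (14) and (15) give whp
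$$\sum(R_\ell-1)^2+\Big|N-\sum B_e\Big|+N^{-1}\Big|\sum B_e\tilde T_e\Big|^2\le N^{2\varepsilon}\chi.$$

By Lemma 2(a), there is $z$ such that $B(1+z)$ has unit line sums, with $\max|z|=o(1)$ and $\sum Bz^2\le CN^{2\varepsilon}\chi$. Cauchy–Schwarz gives
$$\Big|\sum B_ez_e\tilde T_e\Big|^2\le N\|H\|\sum Bz^2.$$
So the remaining error $v=N^{-1}\sum B_e(1+z_e)\tilde T_e$ satisfies $N|v|^2\le N^{4\varepsilon}\chi$ whp.

Lemma 2(b) provides $z'$ that cancels $v$, with $\max|z'|\le N^\varepsilon|v|=o(1)$. Then $A=B(1+z+z')$ is feasible. Using (13) and $(1+x)\log(1+x)\le x+x^2$, we obtain
$$\Xi_N\le N-\sum B_e+\sum B_e(z_e+z'_e)^2\le CN^{6\varepsilon}\chi.$$
Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

### 5.4. Proof of Theorem 3

**Step 1: the law of the weights.** Whp $\max|r_k|\le N^{-1/3}$ and $|r|^2=s^2+o(1)$. Condition on such an $r$. Let $W$ be the variable $c/N$ under $P_r$, and write $\langle f\rangle=NEf(W)$. Then
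$$E\sum_if(w_{ii})=\langle f\rangle,\qquad E\sum_{i\ne j}w_{ij}f(w_{ij})=(1-1/N)\langle f\rangle.$$

The variable $\log W$ has mean $(\alpha/2-1+o(1))\log N$ and variance $(\alpha+o(1))\log N$. It is a sum of independent terms, each within $O(N^{-1/3})$ of its mean.

We use Feller's form of Cramér's theorem [28]. For a standardized sum of independent centered terms bounded by $\beta$, the tail at $x\ge0$ is $1+o(1)$ times the Gaussian tail, uniformly as $\beta(1+x^3)\to0$. This covers deviations of order $\log N$. Larger ones are controlled by $P_r(W>x)\le\chi/(Nx)$.

It follows that, for $0\le y\le1-\alpha/2$,
$$\langle1_{\{W>N^{-y}\}}\rangle=N^{y+e(y)+o(1)},\qquad e(y)=1-y-\frac{(1-y-\alpha/2)^2}{2\alpha}.\tag{16}$$
The strictly concave function $e$ is largest on this interval at $y=\max(0,1-3\alpha/2)$, where it equals $e_\alpha<1$. Integrating the tails gives
$$\Psi:=\langle\psi\rangle=N^{e_\alpha+o(1)}.$$

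We also claim that
$$\Phi:=\langle\min(s^2W,1)\rangle\quad\text{satisfies}\quad\Phi/\Psi\to\infty.\tag{17}$$
Fix $L\ge1$. The part of $\Psi$ with $W\le1/L$ is at most $\Phi/L$ for large $N$. The Gaussian tails give $P_r(W>tx)\le2t^{-\kappa}P_r(W>x)$ for fixed $x>0$ and $1\le t\le N^{10}$. So the remaining part of $\Psi$ is at most $C\langle1_{\{W>1/L\}}\rangle$. By the same inequality, this is $o(\langle1_{\{W>s^{-2}\}}\rangle)=o(\Phi)$. Letting $L\to\infty$ proves (17).

**Step 2: reduction.** Let $A$ be the minimizer. Off the diagonal, put
$$D_e=A_e\log(A_e/w_e)-A_e+w_e.$$
On the diagonal, replace the last term by $\psi(w_e)$. All $D_e$ are nonnegative. With $D=\sum D_e$, Equation (13) gives
$$\Xi_N=D+N-\sum_{i\ne j}w_{ij}-\sum_i\psi(w_{ii})\ge D-O_P(\Psi).$$
Here we used (14) for the weights at most one, and Markov's inequality for the other terms.

It suffices to prove that $P(D\le L\Psi)\to0$ for each fixed $L$. We work on this event, with $\varepsilon$ small in terms of $\alpha$.

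**Step 3: a balance of errors.** Call a cell *large* if $w_e>N^{-\varepsilon}$, and *small* otherwise. Write
$$A=B+\Delta+\Gamma,\qquad\Delta=\min(A,2B)-B,\qquad\Gamma=(A-2B)_+.$$
Elementary bounds on $x\log x$ give $\Delta_e^2\le3B_eD_e$. They also give $(A_e-2w_e)_+\le2D_e$, except possibly on large diagonal cells, where we use $A_e\le1$.

Thus $\Gamma$ has mass $O_P(\Psi)$ on the small cells, and total mass $O_P(N^\varepsilon\Psi)$. By Lemma 4(a),
$$\Big|\sum\Delta_e\tilde T_e\Big|^2\le3DN\|H\|=O_P(N\Psi).$$

All cells are admissible here, and $\Gamma$ is substochastic. Since $e_\alpha<1$, the error in Lemma 1(b) for $\Gamma$ is $o_P(N\Psi)$ when $\varepsilon$ and $\eta$ are small. So is the square of $|r|\sum\Gamma_e$. Feasibility means $\sum A_e\tilde T_e=0$, and therefore
$$\Big|\sum B_e\tilde T_e\Big|=\Big(m\sum\Gamma_e^2\Big)^{1/2}+O_P\big(\sqrt{N\Psi}\big).\tag{18}$$

Put $V=E\tilde c(U)^2=\langle W1_{\{W\le N^{-\varepsilon}\}}\rangle$. Since $p\le N^{\varepsilon-1}\Psi$, the last term of (15) is at most $N^{1-\kappa}\Psi$.

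**Step 4: the case $\alpha\ge2/3$.** Now $e(\varepsilon)<e_\alpha$, so (16) gives $V\le N^{-\kappa}\Psi$. Equations (15) and (18) imply $s^2\sum\Gamma_e^2=O_P(\Psi)$.

On a large off-diagonal cell, $\Gamma_e=A_e$. According to whether $A_e\ge w_e/2$ or not, we find
$$D_e+s^2A_e^2\ge\tfrac18\,w_e\min(s^2w_e,1).$$
Sum this over the off-diagonal cells with $N^{-\varepsilon}<w_e\le1$. The left side is $O_P(\Psi)$. The right side is $(1/8+o_P(1))\Phi$, by (14) and (17). By (17) again, the event $D\le L\Psi$ has vanishing probability.

**Step 5: the case $\alpha<2/3$.** Now $e(0)<e_\alpha$. For small $\varepsilon$, Equation (16) gives $V=(1-o(1))\Psi$. It also shows that the expected number of large cells is at most $N^{2\varepsilon+e(\varepsilon)+o(1)}=o(\Psi)$.

On a small cell, either $A_e\le N^{-\varepsilon/2}$ or $D_e\ge A_e(\frac\varepsilon2\log N-1)$. Together these facts give $\sum\Gamma_e^2=o_P(\Psi)$. Since $N=o(m)$, the right side of (18) is $o_P(\sqrt{m\Psi})$. It therefore suffices to show that
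$$\Big|\sum B_e\tilde T_e\Big|^2=(1+o_P(1))\,mV.\tag{19}$$

Condition on the $S_i$, with $|S_i\cdot S_j|\le N^{4/5}$ for $i\ne j$. For an unordered pair $e=\{i,j\}$, put
$$\xi_e=g(T_{ij})+g(T_{ji})-2Eg(U).$$
This is a centered function of $X_i\circ X_j$, with covariance matrix at most $4\Lambda\,\mathrm{Id}$. Also $|\xi_e|^2\le C\Lambda^2m$.

We have $|\tilde T_{ij}|^2=(1+o(1))m$ and $\tilde T_{ij}\cdot\tilde T_{ji}=o(m)$, uniformly. Hence $E|\xi_e|^2=(2+o(1))mV$. By pairwise independence,
$$\sum_e|\xi_e|^2=(1+o_P(1))N^2mV.$$

Expand the second moment of $\sum_{e\ne f}\xi_e\cdot\xi_f$. A term vanishes if some index belongs to only one of its four pairs, so $O(N^4)$ terms remain. By Cauchy–Schwarz, each is at most
$$\max_{e\ne f}E(\xi_e\cdot\xi_f)^2\le C\Lambda mV.$$
The total is $o((N^2mV)^2)$.

Finally, $\sum B_e\tilde T_e=N^{-1}\sum\xi_e+(N-1)Eg(U)$, and the last vector has squared norm $o(mV)$. This proves (19) and the theorem. ∎

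## 6. Discussion and Conclusions

For delocalized constraints and independent variables, the bias formula $m/(2N)$ remains accurate for every $\alpha<2$. Beyond $\alpha=2$, the fitted law is the sample itself. The binary model shows that the Chi-Squared test can fail at one quarter of that number of constraints. An accurate bias correction therefore does not justify the test.

Some condition on the constraints is necessary. For a histogram with equiprobable rows and columns on a square grid of about $N\log N$ cells, the spurious MI is only of order $\log\log N$. The scalar polynomials of growing order used in [4] are not covered by Theorem 1. Nor do our results cover cross functions built from sample ranks.

The Chi-Squared threshold is proved only for binary channels, and Theorem 1 only under independence. Extending either restriction is a natural next step, as is describing the critical cases $\alpha=1/2$ and $\alpha=2$.

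## Appendix 1

### Proof of Lemma 1

Call a set of pairwise disjoint cells a *matching*. Put $L=\lceil N^{\eta/10}\rceil$. For a signed matching $M$ of size $b$, let $v_M=\sum_{e\in M}\pm T_e$.

Consider the event that, for some $M$, a second matching of size $b$ is disjoint from $M$ and has $|v_M\cdot T_f|>L|v_M|$ on all its cells. By independence and (D1), its probability is at most
$$\sum_{b\ge1}(2N^4C_q^qL^{-q})^b.$$
This is negligible, since $q$ is arbitrary. Exclude this event, and assume (4). For large $N$, all $K_{ee}\le LN$.

Let $Q(k)$ be the largest value of the form in (a) on two signed matchings of size at most $k$. Then $Q(1)\le L^{3/2}\sqrt N$.

Let $k\ge L$ be a power of $L$, and split the first matching into $L$ parts of size at most $k/L$. Fix a part $M$. At most $3k/L$ cells $f$ of the second matching share an index with $M$ or have $|v_M\cdot T_f|>L|v_M|$. These cells contribute at most $3Q(k/L)$. The others contribute at most $kL|v_M|$, and $|v_M|^2\le kN+Q(k/L)$.

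Writing $q(k)=Q(k)/k$, we obtain
$$q(k)\le3q(k/L)+L^2\sqrt{kN}+L^2\sqrt{k\,q(k/L)}\le4q(k/L)+L^2\sqrt{kN}+L^4k.$$
Only a bounded number of iterations is needed for $k\le LN$. Hence $q(k)\le CL^5\sqrt{kN}$ at these powers of $L$. Rounding up gives $Q(k)\le CL^7k^{3/2}\sqrt N$ for all $k\le N$.

By integrality of network flows, a substochastic array of mass at most an integer $k$ is a convex combination of signed partial permutation matrices with at most $k$ entries. Each of these consists of paths and cycles on the indices, so it splits into three matchings. This proves (a) for $\mu\ge1$. For $\mu<1$, use the bound $\mu^2Q(1)$.

The cells that share an index with a given cell lie on at most four lines. Thus (a) and (4) give (b).

For (c), fix a unit vector $u$. Suppose that $\{e:|u\cdot T_e|>y\}$ contains $b$ cells in distinct rows and distinct columns. Apply (b), with $\eta/2$ in place of $\eta$, to their signed sum. This gives $(by)^2\le bN^{1+\eta}$.

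By König's theorem, the set is covered by at most $N^{1+\eta}/y^2$ lines. Its $|B|$-mass is therefore at most $N^{(1+\eta)/2}|x|/y$. Integrate over $1\le y\le N$, and add the total mass, which is at most $\sqrt N|x|$. This proves (c). ∎

### Proof of Lemma 2

(a) View $B$ as the conductances of a graph on the $2N$ lines. The first inequality in (5) controls $\sum(b_j-\bar b)^2$. The bounds on the line sums then control $\sum(a_i+\bar b)^2$. So the graph Laplacian has a spectral gap bounded below.

The required equations form a Poisson equation for the function $(a,-b)$, whose source has sum zero. The gap gives a solution with $\sum Bz^2\le C|x|^2$.

The solution can be written $\frac12\sum_{k\ge0}P^kf$. Here $P$ is the lazy random walk and $f$ is the source divided by the degrees. The gap implies
$$\max|P^kf|\le\min\{1,\ C\sqrt N(1-\kappa)^k\}\,\max|f|.$$
Summing over $k$ gives the uniform bound.

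(b) Fix a unit vector $u$ and put $f_e=u\cdot T_e$. For $y\ge y_1=N^{\eta/2}$, let $\mu_y$ be the $B$-mass of $\{|f|>y\}$. Apply Lemma 1(b), with exponent $\eta'$, to the array $\frac12B\,\mathrm{sign}(f)1_{\{|f|>y\}}$. This yields
$$y^2\mu_y\le C\big(mN^{-\varepsilon}+N^{1-\delta}+N^{1/2+\eta'}\sqrt{\mu_y}\big).$$
Take $\eta'=\eta/10$. Since $\mu_y\le2N$, we first get $\mu_y\le N^{1-\eta/2}$. Substituting back gives $y^2\mu_y\le N^{1-\kappa}$. Summing over the $O(\log N)$ dyadic levels gives
$$\sum B_ef_e^2\,1_{\{|f_e|>y_1\}}=o(N),$$
uniformly in $u$ and $B$.

Let $\Pi$ be the orthogonal projection onto arrays $a_i+b_j$, for the inner product with weights $B$. Put $f'=f1_{\{|f|\le y_1\}}$ and $z=f'-\Pi f'$. Then $Bz$ has zero line sums. By (a), $\max|z|\le Cy_1\log N$. By (5) and the preceding display,
$$\sum Bzf\ge\|f-\Pi f\|_B^2-\|f-f'\|_B\,\|f-\Pi f\|_B\ge c_0N/2.$$

The vectors $v$ attainable with $\max|z|\le1$ form a compact convex set. We have shown that its support function is at least $N^{-\eta}$ in every unit direction. It therefore contains the ball of radius $N^{-\eta}$, and (b) follows by scaling. ∎

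### Two Matrix Inequalities

The matrix Bernstein inequality [29] concerns independent centered symmetric matrices $Z_i$ of order $d$ and norm at most $M$. It states that
$$P\Big(\big\|\textstyle\sum Z_i\big\|\ge y\Big)\le2d\exp\Big\{-\frac{y^2}{2\|\sum EZ_i^2\|+2My/3}\Big\}.$$
Truncation at $M=N^{1-\kappa}$ gives the following consequence.

**(M1)** Let $G_1,\dots,G_n$, with $n\ge N/4$, be positive semidefinite matrices of order at most $N^2$. Suppose that they are conditionally iid with conditional mean $\bar G$, and that $E\|G_1\|^2$ grows at most polynomially. Suppose also that $\|G_1\|\le N^{1-\kappa}$ outside a negligible event. Then, outside a negligible event, $\|\bar G\|\le2$ implies $\|n^{-1}\sum G_i-\bar G\|\le N^{-\kappa/3}$.

We also use Oliveira's inequality [30, Lemma 1].

**(M2)** For iid vectors in any finite dimension, with $|\xi_j|^2\le M$ and $\|E\xi_1\xi_1^{\mathsf T}\|\le1$,
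$$P\Big(\big\|n^{-1}\textstyle\sum\xi_j\xi_j^{\mathsf T}-E\xi_1\xi_1^{\mathsf T}\big\|\ge y\Big)\le(2n)^2\exp\Big\{-\frac{ny^2}{16M+8My}\Big\}.$$

### Proof of Lemma 3

Only the second inequality in (5) needs proof. For $i,j\le n=\lfloor N/2\rfloor$, put
$$T^\square_{ij}=\tfrac12\big(T_{2i-1,2j-1}-T_{2i-1,2j}-T_{2i,2j-1}+T_{2i,2j}\big).$$
Additive arrays cancel in this sum, so
$$\sum(a_i+b_j+u\cdot T_{ij})^2\ge\sum(u\cdot T^\square_{ij})^2.$$
Viewed as a function of two $X$'s and two $Y$'s, $T^\square$ satisfies (2), (D1) and (D2), with larger constants.

Let $G^Y_j$ be the conditional expectation of $T^\square_{1j}T^{\square\mathsf T}_{1j}$ given the $Y$'s. These matrices are iid with mean $\mathrm{Id}$. Moreover,
$$\|G^Y_j\|^2\le\mathrm{tr}\,(G^Y_j)^2=E\big[(T^\square_{1j}\cdot T^\square_{2j})^2\mid Y\big].$$
By (D2) and (M1), their average is $\mathrm{Id}+o(1)$ whp.

Given the $Y$'s, the matrices $n^{-1}\sum_jT^\square_{ij}T^{\square\mathsf T}_{ij}$ are iid in $i$, and their mean is that average. On the event (4), their norms are $O(N^{1-\delta})$, by Gershgorin's bound on the Gram matrix. A second use of (M1) gives
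$$n^{-2}\sum_{i,j}T^\square_{ij}T^{\square\mathsf T}_{ij}=\mathrm{Id}+o(1)$$
in operator norm, whp. This proves the lemma. ∎

### Proof of Lemma 4

Fix a set $I$ of size $\lfloor N/3\rfloor$. Let $J$ be its complement, $n=|J|$, and let $\mathrm{av}$ denote the average over $j\in J$. Given the $S_i$, the vectors $X_i$ ($i\in I$) and $Y_j$ ($j\in J$) are independent and uniform.

Consider pairs $(b,u)$ with $\mathrm{av}\,b=0$, with squared norm $\mathrm{av}\,b^2+|u|^2$. Put $f_j(x)=b_j+u\cdot(x\circ Y_j-r)$, and define the quadratic forms
$$Q_x=\mathrm{av}\big[\tilde c(x\circ Y_j)f_j(x)^2\big],\qquad Q'_x=\big(\mathrm{av}[\tilde c(x\circ Y_j)f_j(x)]\big)^2.$$

By the scalar Bernstein inequality, outside a negligible event, all line sums of $B$ and all averages $\mathrm{av}\,\tilde c(T_{ij})$ with $i\in I$ are $1-p+O(N^{-\varepsilon/3})$. We may also assume that $|\tilde T_{ij}\cdot\tilde T_{ij'}|\le N^{4/5}$ for distinct $j,j'\in J$. Gershgorin's bound then shows that $Q_{X_i}$ and $Q'_{X_i}$ have norms $O(\Lambda\log N+N^{4/5})$. So (M1) applies to both, given the $Y_j$.

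The conditional mean of $Q_{X_i}$ is
$$(1-p)\,\mathrm{av}\,b^2+E\big[\tilde c(U)(u\cdot(U-r))^2\big]\le\mathrm{av}\,b^2+|u|^2.\tag{A1}$$
Hence the mean of $\tilde c(T_e)\tilde T_e\tilde T_e^{\mathsf T}$ over $I\times J$ has norm at most 2 outside a negligible event. Its norm is always polynomially bounded. Averaging over all choices of $I$ proves (a).

For (b), we have $p\le\chi/\Lambda\le N^{-\varepsilon}$, which gives the claim about line sums. By Cauchy–Schwarz under $P_r$, the left side of (A1) is at least
$$(1-o(1))\,\mathrm{av}\,b^2+(1-r_*^2-o(1))|u|^2.$$
The conditional mean of $Q'_{X_i}$ is the squared $L^2$ norm of
$$x\mapsto\mathrm{av}\big[b_j\tilde c(x\circ Y_j)\big]+\mathrm{av}\big[u\cdot g(x\circ Y_j)\big].\tag{A2}$$

In the first term we may center $\tilde c$, since $\mathrm{av}\,b=0$. Its centered translates have squared norm at most $\chi$. Their covariance operator has as eigenvalues the squares of the nonconstant Fourier–Walsh coefficients of $\tilde c$. These coefficients are at most $r_*+p$ in absolute value. By (M2), whp the first term of (A2) has norm at most $(r_*+o(1))(\mathrm{av}\,b^2)^{1/2}$, for all $b$.

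In the second term we may center $g$, since $|Eg(U)|=o(1)$. Let $G_j$ be the operator that sends $u$ to the centered function $x\mapsto u\cdot(g(x\circ Y_j)-Eg(U))$. These operators are iid and centered, with $\|G_j\|^2\le\Lambda$. Therefore
$$\|\mathrm{av}\,G_j\|^2\le\Lambda/n+\Big\|n^{-2}\sum_{j\ne j'}G_j^*G_{j'}\Big\|_{HS}.$$

By Parseval's identity, the last Hilbert–Schmidt norm has second moment at most $2n^{-2}\sum_F|\hat g(F)|^4$. Here the $\hat g(F)$ are the vector Fourier–Walsh coefficients of $g$. They satisfy $|\hat g(F)|\le1$ and $\sum_F|\hat g(F)|^2\le4m\chi$. The second moment is thus $O(m\chi/N^2)=O(N^{-\kappa})$. Whp, the second term of (A2) has norm $o(1)|u|$, for all $u$.

Finally,
$$\min_a\mathrm{av}\big[\tilde c(T_{ij})(a+f_j(X_i))^2\big]=Q_{X_i}-Q'_{X_i}/\mathrm{av}\,\tilde c(T_{ij}).$$
Combining the estimates gives whp, for all $a,b,u$,
$$\sum_{I\times J}B_{ij}(a_i+b_j+u\cdot T_{ij})^2\ge c_0N\big(\mathrm{var}_J(b)+|u|^2\big),$$
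where $c_0>0$ depends only on $r_*$.

Apply this to two disjoint sets $I$. Their complements cover all indices and overlap in at least $N/3$ of them. So the two variances of $b$ control its overall variance. This proves (5), and $B$ is regular. ∎
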